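# Explicit Elections for the Hardness of Issue Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In election control through issue selection, an adversary chooses the issues on which voters compare the candidates. Lu, Zhang, Rabinovich, Obraztsova and Vorobeychik proved that, with real-valued issues and two candidates, maximizing the support of a target candidate is NP-hard and has no constant-factor approximation unless P = NP. We give a simpler proof. Like theirs, it starts from the known hardness of Maximum Independent Set. It needs no lemma converting a matrix into positions: one election with small integer coordinates serves every $l_p$ norm and both tie-breaking rules. We also give short proofs of their hardness results for a single voter with real-valued issues and for two candidates with binary issues, and of their 2-approximation in the latter case.

## 1 Introduction

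Research on election control asks how hard it is for an interested party to change the outcome of a vote. Lu et al. [8] considered a party whose only power is to decide which issues matter. Voters and candidates are points in an issue space, and each voter backs the candidate who is nearest on the selected issues.

For example, take three issues, each on a scale from 0 to 7. The target candidate stands at $(0,0,0)$ and the rival at $(7,7,7)$. The voters stand at $(1,7,4)$, $(7,1,7)$ and $(4,7,1)$, and use the $l_1$ distance. If all issues are selected, the target gets no votes. If the second issue is dropped, the target wins two to one. Each voter has one issue that attracts her to the target. It outweighs an issue on which she leans slightly toward the rival, but not one on which she agrees with the rival completely.

We show that this example, written for a general graph in place of a three-vertex path, proves the main theorem of Lu et al. [8, Theorem 3.4]: with two candidates and real-valued issues, maximizing support is NP-hard for every $l_p$ norm and cannot be approximated within any constant factor unless P = NP. The proof is in Section 3.2 and depends only on Section 2.

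The original argument has three layers:

1. A graph is encoded as a matrix.
2. A lemma, deferred to a supplement, converts the matrix into positions. The analogous step printed in [8, Theorem 3.3] uses $p$-th roots and the intermediate value theorem, so its positions depend on $p$ and can be irrational.
3. A further reduction, with a perturbation issue and extra voters, carries NP-hardness over to ties broken against the target [8, Theorem 3.5 and Corollary 3.6].

We keep the idea of the first layer and remove the other two. The positions are written down directly, and the only estimate is that the increments of $t^p$ are nondecreasing. No voter is ever tied, so inapproximability follows under both tie-breaking rules, whereas [8] states it for one. The external input is the same as in [8], namely the hardness of approximating independent sets.

We also treat the single-voter case and the binary two-candidate case by explicit constructions. No result of [8] is assumed. We do not revisit its results on binary issues with at most three voters.

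### 1.1 Related Work

*Control in spatial elections.* The model and its description by sums of margins are due to Lu et al. [8]. So is the pattern behind our main reduction: one voter and one issue per vertex, with a gain on the diagonal, a larger loss on edges, and a small loss elsewhere. Our contribution is a choice of positions that produces this pattern in all $l_p$ norms at once. Later work uses binary issue selection to prove hardness of manipulating issue weights [5] and voter perceptions [9].

*Linear systems and binary ballots.* With two candidates, maximizing support is a maximum feasible subsystem problem in binary variables. Amaldi and Kann [2] related such problems to independent sets. Alon et al. [1] proved NP-completeness of choosing binary proposals so that all voters, or a majority, approve more than half of them. Baharav, Constantinescu and Wattenhofer [4] gave a reduction from exact cover for the unanimous version. These problems correspond to our binary case with ties broken against the target.

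## 2 Control through Issue Selection

An election has $\ell$ issues, candidates $c_1,\dots,c_m$ and voters $v_1,\dots,v_n$. All are points of $\mathbb{R}^\ell$, given in the input by rational coordinates. The target is $c_1$. As in [8], fix an integer $p\ge1$. Once a nonempty set $S$ of issues is selected, each voter votes for a candidate at least $l_p$ distance in the coordinates $S$, and plurality decides the winner.

*Best-case* tie-breaking resolves ties in distance and in vote totals in favor of $c_1$. *Worst-case* tie-breaking resolves them against $c_1$. The *support* of $S$ is the number of votes for $c_1$.

**Definition 2.1 (Issue Selection Control).** Decide whether some nonempty $S$ makes $c_1$ the winner.

**Definition 2.2 (Max Support).** Find a nonempty $S$ of largest support.

A $\rho$-approximation is a polynomial-time algorithm that always achieves at least $1/\rho$ times the optimum. Issue Selection Control is in NP, since the votes for a given $S$ can be counted in polynomial time.

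The *margin* of a voter $v$ against a rival $c$ on issue $k$ is
$$|c_k-v_k|^p-|c_{1k}-v_k|^p .$$
Her margin on $S$ is the sum of these over $k\in S$. She votes for $c_1$ exactly when her margins on $S$ against all rivals are nonnegative (best case) or positive (worst case).

Let $\alpha(G)$ be the largest size of an independent set in a graph $G$. We use the following published results, whose statements for cliques transfer by complementing the graph.

- **(F1)** Deciding whether $\alpha(G)\ge r$, given $G$ and $r$, is NP-complete. So is Exact Cover: given a nonempty set $U$ and a family $F$ of nonempty subsets of $U$, decide whether some subfamily covers each element exactly once [7].
- **(F2)** Unless P = NP, Maximum Independent Set has no constant-factor approximation [3, 6].
- **(F3)** Unless P = NP, it has no $n^{1-\varepsilon}$-approximation on $n$-vertex graphs, for any fixed $\varepsilon\in(0,1)$ [10].

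Fact (F3) is needed only for a bound that goes beyond the original theorem.

## 3 Real-Valued Issues

Both constructions in this section use integer positions that do not depend on $p$ or on the tie-breaking rule.

### 3.1 A Single Voter

We begin with the counterpart of [8, Theorems 3.1 and 3.2].

**Theorem 3.1.** *With one voter and arbitrarily many candidates, Issue Selection Control is NP-complete for every $p$ and either tie-breaking rule. In this setting Max Support has no approximation within any finite factor unless P = NP.*

*Proof.* Given an Exact Cover instance $(U,F)$, create one issue per set in $F$ and one further issue $z$. Place the voter at the origin. The candidates are $c_1$ and two rivals for each $e\in U$:

| | sets containing $e$ | other sets | $z$ |
|---|---|---|---|
| $c_1$ | 4 | 4 | 1 |
| first rival | 2 | 4 | 4 |
| second rival | 6 | 4 | 0 |

Let $t_e$ be the number of selected sets containing $e$, and let $\zeta\in\{0,1\}$ indicate whether $z$ is selected. The margins against the two rivals are
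$$(4^p-1)\zeta-(4^p-2^p)t_e \qquad\text{and}\qquad (6^p-4^p)t_e-\zeta .$$
Selecting an exact cover together with $z$ gives $t_e=\zeta=1$, so all margins are positive.

Conversely, suppose that $S\neq\emptyset$ makes all margins nonnegative. If $\zeta=0$, the first margin forces every $t_e$ to be $0$, and $S$ is empty. So $\zeta=1$, and the second margin forces $t_e\ge1$. If $t_e\ge2$, the first margin is at most $-(2^p-1)^2<0$. Hence every $t_e$ equals $1$.

The optimal support is therefore $1$ if an exact cover exists and $0$ otherwise. Any approximation distinguishes these cases. ∎

### 3.2 Two Candidates

We now prove the main theorem.

**Theorem 3.2.** *With two candidates, Max Support is NP-hard for every $p$ and either tie-breaking rule. Unless P = NP, it has no constant-factor approximation, and no $n^{1-\varepsilon}$-approximation for any fixed $\varepsilon\in(0,1)$. This holds even with $n$ voters, $n$ issues and all coordinates in $\{0,1,\dots,2n+1\}$.*

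*Proof.* Let $G$ be a graph on $\{1,\dots,n\}$. Create one issue and one voter per vertex. On every issue, place $c_1$ at $0$ and $c_2$ at $2n+1$. Place voter $j$ on issue $k$ as follows:

| | position | margin on issue $k$ |
|---|---|---|
| $k=j$ | $1$ | $a=(2n)^p-1$ |
| $k$ adjacent to $j$ | $2n+1$ | $-b=-(2n+1)^p$ |
| otherwise | $n+1$ | $-d=n^p-(n+1)^p$ |

Clearly $d>0$ and $b>a$. By convexity, each of the $n$ unit increments of $t^p$ between $t=n$ and $t=2n$ is at least $d$. Hence $a\ge(2n)^p-n^p\ge nd$.

Consider the margin of voter $j$ on a nonempty set $S$.

- If $j\notin S$, every term is negative, so the margin is negative.
- If $S$ contains $j$ and a neighbor of $j$, the margin is at most $a-b<0$.
- If $S$ contains $j$ and no neighbor of $j$, the margin is at least $a-(n-1)d>0$.

Thus no voter is tied, and *the supporters of $c_1$ are exactly the members of $S$ with no neighbor in $S$.*

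These supporters always form an independent set, and every nonempty independent set is its own set of supporters. So the optimal support is $\alpha(G)$, and any selection of support $s$ yields an independent set of size $s$. The three claims follow from (F1), (F2) and (F3), respectively. ∎

The same election settles the decision problem [8, Theorems 3.3 and 3.5].

**Corollary 3.3.** *With two candidates, Issue Selection Control is NP-complete for every $p$ and either tie-breaking rule.*

*Proof.* Given $G$ and $1\le r\le n$, add $n+1$ voters at $c_1$ and $2r$ voters at $c_2$. If $s$ of the original voters support $c_1$, its lead is
$$(s+n+1)-(n-s+2r)=2(s-r)+1 .$$
This is never zero, and it is positive exactly when $s\ge r$. So $c_1$ can win if and only if $\alpha(G)\ge r$. ∎

**Remark 3.4.** For $n\ge2$ the election also works for $l_\infty$. In the three cases above, the distances to $c_1$ and $c_2$ are, respectively: at least $n+1$ and at most $n$; exactly $2n+1$ and $2n$; at most $n+1$ and exactly $2n$.

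## 4 Binary Issues

Now let all coordinates lie in $\{0,1\}$, so that margins do not depend on $p$. We first recover [8, Theorem 4.7 and Corollary 4.8]. The use of padding issues, and of opposite voters to force an equality, comes from the proof given there. Exact cover was used for a closely related problem in [4].

**Theorem 4.1.** *With two candidates and binary issues, Issue Selection Control is NP-complete and Max Support is NP-hard, under either tie-breaking rule.*

*Proof.* Given an Exact Cover instance $(U,F)$, take as issues the sets in $F$, an issue $z$, and $|F|$ padding issues. Let $c_1$ be all ones and $c_2$ all zeros. Identify a voter with the set $A$ of issues on which she holds $1$. Her margin on $S$ is $\mu(A)=2|S\cap A|-|S|$.

Create the voter $F$, a voter $A_e=\{f\in F:e\notin f\}\cup\{z\}$ for each $e\in U$, and the complements of all of these. Call these $q=2|U|+2$ voters *paired*. Complementary voters have opposite margins. Call $S$ *balanced* if all $q$ margins vanish. With $t_e$ and $\zeta$ as in Theorem 3.1,
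$$\mu(A_e)=\mu(F)+2(\zeta-t_e).$$

If $S$ is nonempty and balanced, then $t_e=\zeta$ for all $e$, and half of $S$ lies in $F$. So some $t_e$ is positive, and therefore all equal $1$. Conversely, an exact cover by $r$ sets, together with $z$ and $r-1$ padding issues, is a balanced set of size $2r\ge2$.

*Best case.* Add $q$ voters at $c_2$. Then $c_1$ wins exactly when all paired voters have nonnegative margins, that is, when $S$ is balanced.

*Worst case.* Add also an issue $u$ on which $c_1$ and the paired voters hold $1$, while $c_2$ and the $q$ voters at $c_2$ hold $0$. Add one last voter who holds $1$ on every issue except $u$. To win, $c_1$ needs this voter and all paired voters. Since margins are integers, the paired voters all have positive margins exactly when $u\in S$ and $S\setminus\{u\}$ is balanced. The last voter then has a positive margin exactly when $|S\setminus\{u\}|\ge2$.

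In both cases $c_1$ can win if and only if an exact cover exists. With two candidates the optimal support determines whether $c_1$ can win, so Max Support is NP-hard too. ∎

For completeness we include the positive result [8, Theorem 4.9]. The proof is the count of Lu et al., with fewer cases.

**Theorem 4.2.** *With two candidates and binary issues, selecting a single issue of largest support is a 2-approximation for Max Support, under either tie-breaking rule.*

*Proof.* Consider an issue on which the candidates agree. In the best case, it wins every voter on its own. In the worst case, it adds nothing to any margin and can be deleted; if no issues remain, the optimum is $0$.

So assume that every single-issue margin is $\pm1$, and let $S$ have optimal support $s$. Each supporter has margin $+1$ on at least half of $S$. By averaging, some issue of $S$ gives margin $+1$ to at least $s/2$ voters. ∎

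## 5 Conclusion

Three voter positions, $1$, $n+1$ and $2n+1$, suffice to embed Maximum Independent Set exactly in two-candidate Max Support, for all $l_p$ norms and both tie-breaking rules at once. With arbitrarily many candidates, inapproximability already follows from the NP-completeness of Exact Cover. With two candidates, our proof relies on (F2), as the original does. We do not know whether that dependence can be avoided.
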